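# When Does Schröder's Error Estimation Procedure Stop?

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that a real linear system $Gu=r$ is being solved by an iteration

$$u_{n+1}=Mu_n+s\qquad(n=0,1,2,\dots),\tag{1.1}$$

and that a matrix $B$ is known such that

$$|M|\le B,\qquad \rho(B)<1.\tag{1.2}$$

Inequalities and absolute values are taken componentwise, and $\rho$ denotes the spectral radius. Put

$$e=u_1-u_0,\qquad \delta_n=|u_{n+1}-u_n|=|M^ne|.$$

Schröder [14] obtains error bounds by choosing $w_0\ge0$, running the second iteration

$$w_{n+1}=Bw_n+\delta_n\tag{1.3}$$

alongside (1.1), and applying at each step the test

$$w_{n+1}\le w_n.\tag{1.4}$$

The procedure *stops* at the first index $n=p$ for which (1.4) holds. The solution $u^*$ then satisfies $|u^*-u_p|\le w_p$.

Schröder proved that the procedure stops if $B$ is primitive (irreducible and noncyclic), but gave no general bound for $p$. He also reported an experiment with a 2-cyclic matrix, his Example 4, in which it did not succeed. We ask for which data the procedure stops, and whether this can be told in advance. Throughout, (1.2) is assumed and arithmetic is exact.

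The answer has three parts. First, the procedure stops for all $M$, $e$ and $w_0$ if and only if no diagonal block in the Frobenius normal form of $B$ has period greater than one. In that case $p\le N^2+N-1$, where $N$ is the least $n\ge1$ with $(n+1)B^n\le nB^{n-1}$. This bound is attained for every $N$ (Theorem 1).

Second, let $B$ be irreducible and cyclic, and let $w_0=0$, $e\neq0$. Then the outcome of all late tests is determined by the sign of one number $\Gamma$, provided that $\Gamma\neq0$. This proviso holds for almost all $e$, and under it stopping is decidable for rational data (Theorem 2).

Third, and this is our main result, **no algorithm can decide the remaining case.** For every period $\tau\ge2$ and every rational $\lambda\in(0,1)$ there is one fixed irreducible rational matrix $M\ge0$, of period $\tau$ and with all row sums equal to $\lambda$, for which the following holds. When (1.1) is the Jacobi iteration for $(I-M)u=r$, and $B=M$, $u_0=w_0=0$, the set of integer vectors $r$ for which the procedure stops is not recursive (Theorem 3). Thus for period one the procedure always stops, while for every other period its stopping problem contains the halting problem.

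Later verification methods secure termination by enlarging the trial enclosure at each step; see Rump [13] and Mayer [11] on $\varepsilon$-inflation. We know of no analysis of the unmodified test (1.4) beyond the primitive case.

For linear recurrences, decision procedures for zeros, and for positivity when the roots are simple, have recently been announced [3]. Accumulated weights along a linear orbit are studied in [1], where decidability and hardness results are obtained. The undecidability theorems closest to ours use a set of starting points [7], full first-order logic [8], or a piecewise linear map whose nonlinearity is fed back into itself [9]. In (1.3) there is a single orbit, and the absolute values never influence the vectors of which they are taken.

Three ideas used below come from elsewhere. Recurrences with repeated roots were used to express Diophantine approximation conditions in [12]; see also [5]. A matrix of arbitrary signs was hidden inside a stochastic matrix in [15] and [2]. The doubling (5.1) is, up to a sign, the operator $H[u,v]$ of [14].

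**2. Majorants for Which the Procedure Always Stops.** The simplest situation is $M=B$, $e\ge0$, $w_0=0$. Then $w_n=nB^{n-1}e$. Let $N=N(B)$ be the least $n\ge1$ such that

$$(n+1)B^n\le nB^{n-1},\tag{2.1}$$

and let $N=\infty$ if there is none. If one column satisfies (2.1) for some $n$, multiplication by $B$ shows that it does so for all larger $n$. Hence $N$ is the supremum of the stopping indices in this simple situation. It also controls all other situations.

**Theorem 1.** *Let $B\ge0$ and $\rho(B)<1$. The following statements are equivalent.*

(i) *The procedure stops for every $M$ with $|M|\le B$, every $e$ and every $w_0\ge0$.*

(ii) *Each diagonal block in the Frobenius normal form of $B$ is primitive or is the $1\times1$ zero matrix.*

(iii) *$N<\infty$.*

*If they hold, then (1.4) is satisfied for all $n\ge N^2+N-1$. For every finite value of $N$ there are data with $p=N^2+N-1$.*

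**Proof.** Suppose that some block has period greater than one. Take $M=B$ and $w_0=0$, and let $e$ be a unit vector belonging to this block. The part of $B^ne$ in the block is nonzero and is supported in a single cyclic class, which changes at every step. So (1.4) never holds. Thus (i) implies (ii).

Assume (ii). We recall the standard argument for the growth of $B^n$ (compare [6]). Consider the rational functions with nonnegative Taylor coefficients which are either polynomials or have only one pole of least modulus, this pole being positive. They form a class closed under sums and products, because positivity prevents cancellation at that pole.

For each diagonal block $B'$, the entries of $(I-zB')^{-1}$ belong to this class. The entries of $(I-zB)^{-1}$ are sums of products of such entries and of terms $zb_{ij}$, so they belong to it too. Therefore each entry of $B^n$ either vanishes for large $n$ or is asymptotic to $cn^d\nu^n$ with $c>0$ and $0<\nu<1$. This gives (iii).

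Finally assume (iii), and let $n\ge N$. From (1.3),

$$w_n-w_{n+1}=(B^n-B^{n+1})w_0+\sum_{k=0}^{n-1}(B^{n-1-k}-B^{n-k})\delta_k-\delta_n.\tag{2.2}$$

By (2.1), we have $B^j-B^{j+1}\ge B^{j+1}/N$ for $j\ge N-1$. In particular, the term containing $w_0$ is nonnegative.

Put $X_k=B^{n-k}\delta_k$. Since $\delta_{k+1}\le B\delta_k$, we have $X_0\ge X_1\ge\dots\ge X_n\ge0$. Each of the $n-N+1$ terms of (2.2) with $k\le n-N$ is at least $X_k/N\ge X_{n-N}/N$. Each of the remaining $N$ terms, including $-\delta_n=-X_n$, is at least $-X_{n-N}$. Hence

$$w_n-w_{n+1}\ge\Big(\frac{n-N+1}{N}-N\Big)X_{n-N},$$

which is nonnegative for $n\ge N^2+N-1$. This proves the bound, and with it (i). Equality is attained in Example 1 of Section 6. ∎

**Remark.** The bound uses only $0\le\delta_{k+1}\le B\delta_k$. It therefore also holds for nonlinear iterations with this property. It also holds for $p-q$, uniformly in $q$, if the estimation is started at a later index $q$.

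**3. Irreducible Cyclic Majorants.** In this section $B$ is irreducible of period $\tau\ge2$, $\lambda=\rho(B)$, $w_0=0$ and $e\ne0$. We use the Perron–Frobenius theory as presented in [16].

Let $I_j$ ($j$ modulo $\tau$) be the cyclic classes, numbered so that $B$ maps vectors supported in $I_j$ to vectors supported in $I_{j+1}$. Then $M$ does the same. Let $e_j$ be the part of $e$ in $I_j$, and let $\psi>0$ satisfy $\psi^TB=\lambda\psi^T$. The numbers

$$\pi_j(k)=\lambda^{-k}\psi^T|M^ke_j|$$

are nonincreasing in $k$, by (1.2).

They converge geometrically. Indeed, if $\rho(M)=\lambda$, Wielandt's theorem [17] states that $M$ is similar to $\omega B$ for some $\omega$ with $|\omega|=1$. The eigenvalues of $M$ of modulus $\lambda$ are then simple, and they are the roots of $z^\tau=(\omega\lambda)^\tau$. Since $M$ is real, $\bar\omega\lambda$ is one of them, so $\omega^{2\tau}=1$. Whether or not $\rho(M)=\lambda$, the powers $(M/\lambda)^{2\tau k}$ therefore converge geometrically to a matrix $\Lambda$. By monotonicity,

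$$\pi_j(\infty)=\psi^T|\Lambda e_j|,\qquad 0\le\pi_j(k)-\pi_j(\infty)\le c\,\vartheta^k\quad(\vartheta<1).\tag{3.1}$$

We distinguish two cases, and define numbers $\gamma_j$ and $\nu_n$ in each.

*Case I.* Some $\pi_j(\infty)$ is nonzero. Put $\gamma_j=\pi_j(\infty)$ and $\nu_n=n$.

*Case II.* All $\pi_j(\infty)$ vanish. Put $\gamma_j=\sum_{k\ge0}\pi_j(k)$ and $\nu_n=1$.

In both cases the $\gamma_j$ are not all zero, and the sums $\Sigma_j(n)=\sum_{k<n}\pi_j(k)$ satisfy $\Sigma_j(n)/\nu_n\to\gamma_j$. Let

$$\Gamma=\min_j\,(\gamma_{j+1}-\lambda\gamma_j).$$

**Theorem 2.** *Under the assumptions of this section, (1.4) holds for all large $n$ if $\Gamma>0$, and fails for all large $n$ if $\Gamma<0$. For fixed $M$ and $B$ we have $\Gamma\ne0$ for almost all $e$. There is an algorithm which decides, for rational $M,B,e$ with $\Gamma\neq0$, whether the procedure stops.*

**Proof.** We have $w_n=\sum_jw_{n,j}$, where

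$$w_{n,j}=\sum_{k<n}B^{n-1-k}|M^ke_j|$$

is supported in $I_{j+n-1}$. So (1.4) means that $w_{n+1,j}\le w_{n,j+1}$ for all $j$. Since $\psi^Tw_{n,j}=\lambda^{n-1}\Sigma_j(n)$, a necessary condition is

$$\lambda\Sigma_j(n+1)\le\Sigma_{j+1}(n)\quad\text{for all }j.\tag{3.2}$$

If $\Gamma<0$, this is false for all large $n$.

Let $\varphi_j$ be the part in $I_j$ of the right Perron vector, normalized by $\psi^T\varphi_j=1$. For $v$ supported in $I_j$,

$$\lambda^{-l}B^lv=(\psi^Tv)\varphi_{j+l}+O(\vartheta_1^{\,l}\,\psi^T|v|)\qquad(\vartheta_1<1).$$

Hence

$$\lambda^{1-n}w_{n,j}=\Sigma_j(n)\varphi_{j+n-1}+O\Big(\sum_{k<n}\vartheta_1^{\,n-1-k}\pi_j(k)\Big).$$

The error term is bounded in Case I and tends to zero in Case II. It follows that

$$\nu_n^{-1}\lambda^{1-n}(w_{n,j+1}-w_{n+1,j})=(\gamma_{j+1}-\lambda\gamma_j)\varphi_{j+n}+o(1).$$

The left side is supported in $I_{j+n}$, where $\varphi_{j+n}$ is positive. So (1.4) holds for all large $n$ if $\Gamma>0$.

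If $\Lambda\neq0$, almost all $e$ belong to Case I. If $\Lambda=0$, all belong to Case II. In either case $\gamma_j$ is a positively homogeneous function of $e_j$ alone. Now $\Gamma=0$ forces all $\gamma_j$ to be positive, with $\gamma_{j+1}=\lambda\gamma_j$ for some $j$. This equation determines the length of $e_{j+1}$ from its direction and from $e_j$, so it holds only on a null set.

For rational data, $\lambda$, $\psi$ and $\Lambda$ can be computed as algebraic quantities. Constants $c,\vartheta$ for (3.1) are obtained from the Jordan form of $M$. We can therefore tell which case applies and approximate $\Gamma$ until its sign is known. If $\Gamma>0$, the procedure stops. If $\Gamma<0$, (3.1) yields an index beyond which (3.2) fails, and only finitely many tests remain to be carried out. ∎

**Remark.** Let $\tau=2$ and $M=B$. Then $\pi_j(\infty)=|\psi^Te_j|$. In Case I, the condition $\Gamma>0$ says that the ratio of $|\psi^Te_0|$ to $|\psi^Te_1|$ lies strictly between $\lambda$ and $1/\lambda$. This interval is short when convergence is slow, so failures like Schröder's Example 4 are to be expected.

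**4. Construction of an Auxiliary Sequence.** We now prepare the treatment of the case $\Gamma=0$.

Call a sequence *recurrent* if it has the form $n\mapsto c^TA^nb$ ($n\ge0$) with rational $A,b,c$; the matrix $A$ may be singular. Recurrent sequences are closed under sums, termwise products, and the convolution

$$(g*h)(n)=\sum_{j=0}^ng(n-j)h(j).$$

Let $\mathcal F$ be the set of finite sums of sequences $g*|h|$ with $g$ and $h$ recurrent. It is a vector space over the rationals. It contains every recurrent sequence $g$, since $g=g*|\iota|$ for $\iota=(1,0,0,\dots)$.

**Lemma 1.** *The termwise product of a recurrent sequence and a member of $\mathcal F$ belongs to $\mathcal F$.*

**Proof.** For recurrent $q$, the identity $A^n=A^{n-j}A^j$ gives $q(n)=\sum_iq_i'(n-j)q_i''(j)$, a finite sum with recurrent $q_i',q_i''$. Hence

$$q\cdot(g*|h|)=\sum_i(q_i'g)*(q_i''|h|).$$

It remains to note that $4q_i''|h|=|(q_i''+1)^2h|-|(q_i''-1)^2h|$. ∎

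Fix $k\ge1$. Choose Gaussian primes $\varpi_1,\dots,\varpi_{3k}$ dividing distinct rational primes congruent to $1$ modulo $4$, and put $\zeta_l=\varpi_l/\bar\varpi_l$. These numbers have modulus one and are multiplicatively independent. Baker's theorem [4, Theorem 3.1] therefore gives a constant $C>0$ such that, for integers $b_l$ and $P$,

$$\Big|\prod_l\zeta_l^{b_l}-1\Big|\ge(2P)^{-C}\qquad\text{if }0<\max_l|b_l|\le P.\tag{4.1}$$

The next lemma is a standard consequence.

**Lemma 2.** *There is an $\eta>0$ such that, for any $\omega_1,\dots,\omega_{3k}$ of modulus one, infinitely many $n\ge1$ satisfy*

$$|\zeta_l^n-\omega_l|\le n^{-\eta}\qquad(l=1,\dots,3k).$$

**Proof.** Let $3\eta=1/(C+3k+1)$. For a large integer $R$ put $P=\lfloor R^{3\eta}\rfloor$. For $|z_l|=1$ consider

$$W(z)=\prod_l\Big|\frac{1+z_l}2\Big|^{2P}=\prod_l\Big(1-\frac{|z_l-1|^2}4\Big)^P.$$

This is a Laurent polynomial with exponents of modulus at most $P$. Its coefficients are nonnegative with sum one, and its constant term is at least $(2P+1)^{-3k}$.

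Put $z_l=\zeta_l^n\bar\omega_l$ and average over $R<n\le2R$. Summing geometric series and using (4.1), we find that the mean of $W$ is at least

$$(2P+1)^{-3k}-2(2P)^C/R\ \ge\ \tfrac12(2P+1)^{-3k}$$

for large $R$. On the other hand, if some $|z_l-1|>(2R)^{-\eta}$, then $W(z)\le\exp(-\frac14P(2R)^{-2\eta})$. This bound decreases faster than every power of $1/R$. So for every large $R$ some $n$ in $(R,2R]$ has all $|z_l-1|\le(2R)^{-\eta}\le n^{-\eta}$. ∎

**Lemma 3.** *Let $S$ be a recursively enumerable set of positive integers. There are $\phi\in\mathcal F$ and recurrent sequences $\ell_1,\ell_2$ such that, for $t=1,2,\dots$, the sequence*

$$f_t=\phi+t\ell_1+t^2\ell_2$$

*has only negative terms if $t\notin S$, and has infinitely many positive terms if $t\in S$.*

**Proof.** By the theorem of Davis, Putnam, Robinson and Matiyasevich [10], there is a polynomial $Q$ with integer coefficients such that $S$ is the set of positive values of $Q(x_1,\dots,x_k)$ at positive integers $x_i$. Let $d\ge1$ be an integer bounding its degree. Let $L\ge1$ be an integer at least $d$ times the sum of the moduli of its coefficients. With $\eta$ from Lemma 2, choose an integer $D>1/(2\eta)$.

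The sequences

$$c_l(n)=\tfrac14|\zeta_l^n-1|^2=\tfrac12(1-\operatorname{Re}\zeta_l^n)$$

are recurrent, and $0<c_l(n)\le1$ for $n\ge1$. For $i=1,\dots,k$ put

$$a_i(n)=\max\{0,\ 1-n\,c_i(n)^D\}.$$

The sequence $a_i$ vanishes except at rare indices. The distance from $n$ back to the last such index will play the part of the unknown $x_i$.

For $n\ge1$ define the following quantities, all depending on $n$:

$$y_i=c_{k+i}(n),\qquad z_i=c_{2k+i}(n),\qquad Y=y_1\cdots y_k,$$

$$\xi_i=\frac1{y_i},\qquad v_{ix}=\frac{2^{-x}}{z_i},\qquad \varepsilon=\frac{Y^d}{2^{d+2}L}.$$

Let

$$\Phi_t(n)=\sum_{i=1}^k\sum_{x=1}^na_i(n-x)\,v_{ix}\Big(2-v_{ix}-\frac{2(x-\xi_i)^2}{\varepsilon^2}\Big)-\Big(k-\frac12\Big)-8\big(Q(\xi)-t\big)^2.\tag{4.2}$$

We set $f_t(0)=-1$, and $f_t(n)=Y^{2d+2}(z_1\cdots z_k)^2\,\Phi_t(n)$ for $n\ge1$.

The positive factor clears all denominators. For $n\ge1$, therefore, $f_t(n)$ consists of two parts. One is a polynomial in $y,z,t$, of degree two in $t$. The other is a sum of terms $(g*a_i)(n)$ multiplied by polynomials in $y,z$. Here $g(0)=0$, and for $x\ge1$ the value $g(x)$ is one of $2^{-x}$, $x2^{-x}$, $x^22^{-x}$, $4^{-x}$.

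Since $a_i=\frac12(h+|h|)$ with $h$ recurrent, $g*a_i$ belongs to $\mathcal F$. Changing a term with $n=0$ only adds a multiple of $\iota$. By Lemma 1, $f_t$ has the required form.

Suppose that $\Phi_t(n)\ge0$ for some $n\ge1$. Every summand of the double sum is at most one, because $0\le a_i\le1$ and $v(2-v)\le1$. A summand can be positive only if $|x-\xi_i|<\varepsilon$. As $\varepsilon\le\frac18$, this holds for at most one $x$ for each $i$. So each inner sum is at most one, and is nonpositive if there is no such $x$.

It follows from (4.2) that for every $i$ there is a positive integer $x_i$ with $|x_i-\xi_i|<\varepsilon$, and that $|Q(\xi)-t|\le\frac14$. Both $x$ and $\xi$ lie in the cube $[0,2/Y]^k$. The mean value theorem gives

$$|Q(x)-Q(\xi)|\le L(2/Y)^d\varepsilon=\tfrac14.$$

The integers $Q(x)$ and $t$ thus differ by at most $\frac12$. Hence they are equal, and $t\in S$.

Conversely, let $t=Q(x_1,\dots,x_k)$ with positive integers $x_i$. Choose numbers of modulus one such that

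$$\omega_i=\zeta_i^{x_i},\qquad \tfrac14|\omega_{k+i}-1|^2=1/x_i,\qquad\tfrac14|\omega_{2k+i}-1|^2=2^{-x_i}.$$

Let $n\to\infty$ through the indices supplied by Lemma 2. Then $\xi_i\to x_i$ and $z_i\to2^{-x_i}$, and $\varepsilon$ has a positive limit. Since $c_i(n-x_i)\le n^{-2\eta}$ and $2\eta D>1$, we have $a_i(n-x_i)\to1$. For fixed $x\ne x_i$,

$$c_i(n-x)\to\tfrac14|\zeta_i^{x_i}-\zeta_i^x|^2>0,$$

so $a_i(n-x)=0$ eventually. Along these indices the summands in (4.2) are $O(x^22^{-x})$, uniformly in $n$. By dominated convergence each inner sum tends to one. Therefore $\Phi_t(n)\to\frac12$. ∎

We shall need $f_t$ in matrix form. Write

$$f_t=\sum_lg_l*|h_l|+\ell_1*|t\iota|+\ell_2*|t^2\iota|.$$

Represent each $h_l$ as the first component of an orbit of a companion matrix, and form direct sums. We obtain rational matrices $E,F,H$ and rational vectors $c,h$, all independent of $t$, such that

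$$f_t(n)=\sum_{j=0}^nc^TF^{n-j}E\,|H^j\mathbf h_t|,\qquad \mathbf h_t=(h,\,t,\,t^2).\tag{4.3}$$

**5. Undecidability in the Critical Case.** Formula (4.3) involves arbitrary signs and a single inequality. Schröder's procedure permits only nonnegative weights and tests every component. We obtain the signs by comparing two cyclic classes whose leading terms cancel exactly. An intermediate term makes the unwanted components pass the test.

**Theorem 3.** *Let $\tau\ge2$ be an integer, let $\lambda\in(0,1)$ be rational, and let $S$ be a recursively enumerable set of positive integers. There are integer vectors $r_0,r_1,r_2$ and a rational matrix $M\ge0$ with the following properties. The matrix $M$ is irreducible of period $\tau$, its diagonal is zero, and all its row and column sums equal $\lambda$. For $t=1,2,\dots$, consider the Jacobi iteration for*

$$(I-M)u=r_0+tr_1+t^2r_2$$

*with $u_0=0$. The procedure with $B=M$ and $w_0=0$ stops if and only if $t\in S$.*

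**Proof.** *Step 1: Reduction to two sequences.* Let $A$ and $Z$ be square matrices with $|Z|<A$ in every entry, and suppose that all row and column sums of $A$ equal $\lambda$. The matrix

$$\hat A=\frac12\begin{pmatrix}A+Z&A-Z\\A-Z&A+Z\end{pmatrix}\tag{5.1}$$

is positive and has the same row and column sums. It maps $(v,v)$ to $(Av,Av)$ and $(v,-v)$ to $(Zv,-Zv)$.

Let $M$ act on vectors made of $\tau$ blocks by $(Mv)^{j+1}=\hat Av^j$, with $j$ taken modulo $\tau$. Then $M$ has the structural properties stated in the theorem. Given vectors $a$ and $b$, let $r$ have the block $(a,-a)$ in position $0$ and the block $(b,-b)$ in all other positions. Since $u_0=0$, we have $e=r$. Define

$$\alpha_{n+1}=A\alpha_n+|Z^na|,\qquad\beta_{n+1}=A\beta_n+|Z^nb|,\qquad\alpha_0=\beta_0=0.$$

By induction, the block of $w_n$ in position $n-1$ is $(\alpha_n,\alpha_n)$, and all its other blocks are $(\beta_n,\beta_n)$. The test (1.4) is therefore equivalent to

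$$\alpha_{n+1}\le\beta_n,\qquad\beta_{n+1}\le\alpha_n,\qquad\text{and, if }\tau\ge3,\quad\beta_{n+1}\le\beta_n.\tag{5.2}$$

*Step 2: Choice of $A,Z,a,b$.* Take $E,F,H,c,\mathbf h_t$ from (4.3). Our index set consists of the following disjoint parts:

- two sets $U$ and $U'$, each of the order of $H$;
- a set $V$ of the order of $F$;
- two single indices $o$ and $o'$;
- a set $T$ of $2\nu$ indices, where $\nu$ is the total number of indices in the preceding parts.

Let $\mathbf 1$ denote a vector of ones of the appropriate length. Let $\chi$ be the indicator vector of $T$, and let $\chi'$ be that of $o'$. A superscript $U$ or $U'$ means that a vector is placed in that part and extended by zeros. For any vector $v$, write

$$\tilde v_U=v_U-v_o\mathbf1,\qquad\tilde v_V=v_V-v_o\mathbf 1.$$

Define a matrix $K$ by

$$(Kv)_V=F\tilde v_V-E\tilde v_U,\qquad(Kv)_T=(c^T\tilde v_V)\mathbf1.$$

The components of $Kv$ in $U$, $U'$ and $o$ are zero, and the component in $o'$ is chosen so that $\mathbf1^TKv=0$. Thus $K\mathbf1=0$ and $\mathbf1^TK=0$. Let $\tilde H$ act as $H$ on $U$ and on $U'$, and as zero elsewhere. With $\sigma=\lambda/3$ put

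$$A=\frac\sigma\nu\mathbf1\mathbf1^T+\kappa K,\qquad Z=\frac\sigma{2\nu}\chi\chi^T+\kappa\tilde H.$$

Here $\kappa>0$ is rational and so small that

$$|Z|<A,\qquad\kappa\max\{1,\|F\|,\|H\|\}<\sigma,\tag{5.3}$$

where $\|\cdot\|$ is the $1$-norm. The row and column sums of $A$ are $3\sigma=\lambda$. Neither $A$ nor $Z$ depends on $t$. Finally let

$$a=\chi+\mathbf h_t^U,\qquad b=\kappa(H\mathbf h_t)^{U'}+\theta\chi',\qquad\theta=\lambda(3\nu+\|\mathbf h_t\|).$$

Since $\|\mathbf h_t\|=\|h\|+t+t^2$, the vector $r$ is a quadratic polynomial in $t$ with rational coefficients. Multiplying $r$ by a positive integer clears the denominators and does not affect the test.

*Step 3: The first inequality in (5.2).* Write $\eta_n=|H^n\mathbf h_t|$. We have $Z\chi=\sigma\chi$ and $Z\chi'=0$, so

$$|Z^na|=\sigma^n\chi+\kappa^n\eta_n^U\quad(n\ge0),\qquad|Z^{n-1}b|=\kappa^n\eta_n^{U'}+\theta_n\chi'\quad(n\ge1),$$

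where $\theta_1=\theta$ and $\theta_n=0$ for $n\ge2$.

Put $d_n=\beta_n-\alpha_{n+1}$ and $\mu_n=\mathbf1^Td_n$. Then $d_0=-\chi-\eta_0^U$, and for $n\ge1$

$$d_n=\frac\sigma\nu\mu_{n-1}\mathbf1-\sigma^n\chi+\kappa Kd_{n-1}+\kappa^n(\eta_n^{U'}-\eta_n^U)+\theta_n\chi'.\tag{5.4}$$

When we sum the components, the terms containing $K$ and $\eta_n$ drop out:

$$\mu_0=-2\nu-\|\mathbf h_t\|,\qquad\mu_n=3\sigma\mu_{n-1}-2\nu\sigma^n+\theta_n.\tag{5.5}$$

The choice of $\theta$ gives $\mu_1=\nu\sigma$, and hence $\mu_n=\nu\sigma^n$ for all $n\ge1$. For $n\ge2$, the first two terms on the right of (5.4) therefore add up to $\sigma^n(\mathbf1-\chi)$.

Subtracting the $o$-component in (5.4) from the components in $U$ and $V$, we obtain

$$(\tilde d_n)_U=-\kappa^n\eta_n,\qquad(\tilde d_n)_V=\kappa F(\tilde d_{n-1})_V+\kappa^nE\eta_{n-1}.$$

The first formula also holds for $n=0$, and $(\tilde d_0)_V=0$. Consequently

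$$(\tilde d_n)_V=\kappa^n\sum_{j=0}^{n-1}F^{n-1-j}E\eta_j.$$

Now (4.3) and the components of (5.4) in $T$ give

$$(d_n)_T=\kappa^nf_t(n-2)\,\mathbf1\qquad(n\ge2).\tag{5.6}$$

By (5.3), the vectors $(\tilde d_n)_U$ and $(\tilde d_n)_V$ are $o(\sigma^n)$. The same then holds for $Kd_{n-1}$, and so

$$(d_n)_i=\sigma^n(1+o(1))\qquad(i\notin T).\tag{5.7}$$

*Step 4: Conclusion.* The inequality $d_n\ge0$ fails for $n=0$, since $(d_0)_T=-\mathbf 1$. It fails for $n=1$, since $(d_1)_o=\sigma\mu_0/\nu<0$. If $t\notin S$, it fails for all $n\ge2$ by (5.6) and Lemma 3. The procedure then never stops.

Let $t\in S$. By (5.6), (5.7) and Lemma 3, we have $d_n>0$ for infinitely many $n$. It remains to check the other inequalities in (5.2).

The matrix $A/\lambda$ is positive and doubly stochastic, so its powers converge to $\mathbf1\mathbf1^T/(3\nu)$. The series $\sum_j\lambda^{-j}|Z^ja|$ converges and is nonzero. Hence $\lambda^{-n}\alpha_n\to\alpha\mathbf1$ with a number $\alpha>0$. As $d_n=O(\sigma^n)$, we also have $\lambda^{-n}\beta_n\to\lambda\alpha\mathbf1$. Thus

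$$\lambda^{-n}(\alpha_n-\beta_{n+1})\to(1-\lambda^2)\alpha\mathbf1,\qquad\lambda^{-n}(\beta_n-\beta_{n+1})\to\lambda(1-\lambda)\alpha\mathbf1.$$

Both limits are positive. So the remaining inequalities hold for all large $n$, and the procedure stops. ∎

**Corollary.** *For each $\tau\ge2$ and each rational $\lambda\in(0,1)$ there is one matrix $M$ as in Theorem 3 such that, with $B=M$ and $u_0=w_0=0$, no algorithm decides for which integer right-hand sides $r$ the procedure stops. No total computable function of $r$ bounds $p$ for all those $r$ for which it does stop.*

**Proof.** Take $S$ nonrecursive. A computable bound for $p$ would yield a decision procedure. ∎

**Remark.** The limits in Step 4 show that these data have $\gamma_1=\lambda\gamma_0$ and $\Gamma=0$, in agreement with Theorem 2.

Schröder also allows a delayed start, with $w_q=0$ at an index $q\ge1$. For our data this gives $\mu_q<0$, and (5.5) then shows that $\mu_n<0$ for all $n\ge q$. A delayed start therefore never succeeds here. So it is also undecidable whether *some* starting index $q\ge0$ leads to success.

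**6. Examples and Practical Remarks.**

**Example 1.** We show that the bound of Theorem 1 is attained. For $N=1$, take the $1\times1$ matrices $M=B=\frac12$ with $e=1$ and $w_0=0$.

For $N\ge2$, let $\lambda=N/(N+1)$. Use $2N$ coordinates $x_1,x_2$ and $y_l^\pm$ ($1\le l\le N-1$). Let $M$ be the map whose new coordinates are

$$x_1'=\lambda x_1,\qquad x_2'=-\lambda x_2,\qquad (y_1^\pm)'=x_1\pm x_2,\qquad (y_{l+1}^\pm)'=y_l^\pm,$$

and let $B=|M|$. Then $B^N=\lambda B^{N-1}$, and the diagonal entry for $x_1$ violates (2.1) when $n<N$. So $N(B)=N$.

Take $w_0=0$, and let $e$ have $x_1=x_2=1$ and all other coordinates zero. The $x_1$-component of $w_n$ is $n\lambda^{n-1}$, so the test fails for $n<N$.

For $n\ge N$, consider the $y_{N-1}^\pm$-component of $w_n=\sum_{j<n}B^j\delta_{n-1-j}$. Each term with $j\ge N-1$ contributes $2\lambda^{n-N}$. Each of the other $N-1$ terms contributes $\lambda^{n-N}(1\pm(-1)^{n-N})$. This component is thus alternately $2\lambda^{n-N}n$ and $2\lambda^{n-N}(n-N+1)$, with opposite phases for the two signs. For one sign the test requires

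$$\lambda(n+1)\le n-N+1,$$

that is, $n\ge N^2+N-1$. Hence $p=N^2+N-1$.

**Example 2.** Write $G=D-C_1-C_2$, where $D$ is diagonal with positive diagonal entries, $C_1$ is strictly lower triangular, and $C_2$ is strictly upper triangular. For successive displacements, [14] uses

$$B=(D-|C_1|)^{-1}|C_2|.$$

The first column of this matrix is zero. With more than one unknown it is therefore reducible, and the theorem for primitive $B$ does not apply directly.

Theorem 1 applies whenever $\rho(B)<1$ and the zero pattern of $G$ is symmetric. Indeed, if column $j$ of $B$ is nonzero, then $g_{lj}\neq0$ for some $l<j$, and

$$b_{jj}\ge\frac{|g_{jl}g_{lj}|}{g_{jj}g_{ll}}>0.$$

So every nonzero diagonal block is primitive.

Without symmetry of the pattern, undecidability returns. Take $M$ and $r$ from Theorem 3, and apply successive displacements, starting from zero, to the system with matrix $\begin{pmatrix}I&-M\\-I&I\end{pmatrix}$ and right-hand side $(r,0)$. The two iterations produce the vectors $(u_n,u_n)$ and $(w_n,w_n)$.

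**Example 3.** Let all data be rational, and suppose that $M$ and $B$ have only real eigenvalues. This includes the Jacobi iteration for a symmetric $G$ with positive diagonal, with $B=|M|$. Then stopping is decidable, even if $\Gamma=0$ or $B$ is reducible.

To see this, restrict $n$ to one parity. Apart from finitely many initial terms, each component of $M^ne$ is a sum of polynomials in $n$ times $n$th powers of distinct positive algebraic numbers. Its sign is constant from a computable index on. So $\sum\delta_nz^n$ is a computable rational function with only real poles. By (1.3), the same is true of $\sum(w_n-w_{n+1})z^n$. Applying the same argument to this series determines the outcome of all tests beyond a computable index.

**Scope of the Results.** Theorem 3 concerns the procedure (1.3), (1.4) in exact arithmetic. It does not say that error bounds are hard to obtain by other means. Replacing $B$ by $B+\varepsilon I$, with $0<\varepsilon<1-\rho(B)$, always restores termination by Theorem 1.

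The matrices of Theorem 3 are very large, and we have not tried to reduce their order. Their construction uses principal vectors through the factor $n$ in $a_i(n)$. We do not know whether stopping is decidable when $M$ and $B$ are diagonalizable and nonreal eigenvalues are allowed.
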